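# How thin can an abundant family of controls be? A sharp dimension bound and persistent infimum gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palladino and Rampazzo proved that normality excludes infimum gaps when the original family of controls $\mathcal V$ is *abundant* in the extended family $\mathcal W$. Their proof rests on a first-order thickness of the original reachable set $\mathcal R_{\mathcal V}$ inside the extended one, $\mathcal R_{\mathcal W}$. We determine how much dimension abundance guarantees. Under their hypotheses, on $\mathbb R^n$, either $\mathcal R_{\mathcal V}$ has positive two-dimensional Hausdorff measure or $\mathcal R_{\mathcal W}$ has finite length. The number two is optimal for every $n\ge3$. We construct a time-dependent $C^1$ system, affine in one control, for which $\mathcal R_{\mathcal W}$ has interior points while all bang-bang trajectories end on countably many surfaces. On tori of dimension at least six we also construct time-dependent $C^\infty$ systems with an infimum gap for every initial state and every target point. In both examples the gaps occur at locally controllable processes.

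## 1 Introduction

Extending the controls of a problem with a final target may lower its infimum, even when every extended trajectory is a uniform limit of original ones. This is called an *infimum gap*. Consider the system

$$(E)\qquad \dot y=f(s,y,w(s)),\quad s\in[0,S],\qquad y(0)=\bar y,$$

with original controls $\mathcal V$, extended controls $\mathcal W\supset\mathcal V$, and reachable sets $\mathcal R_{\mathcal V}\subset\mathcal R_{\mathcal W}$ at time $S$. Building on Warga [18] and Kaskosz [7], Palladino and Rampazzo [14] established the following criterion.

**(A)** *If $\mathcal V$ is abundant in $\mathcal W$, gaps occur only at abnormal extremals.*

Related criteria cover unbounded controls [13], state constraints [4] and higher-order conditions [11, 12].

The key to (A) is [14, Theorem 4.1]: the needle-variation cones of the extended system are approximating cones, in the sense of Quasi Differential Quotients (QDQ), to the *original* reachable set. One might hope that all QDQ cones to $\mathcal R_{\mathcal W}$ have this property. Normality could then be replaced in (A) by local controllability of the extended system. More modestly, one might hope that abundance confines gaps to exceptional targets. Both hopes lead to the same question.

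**Q.** *If $\mathcal V$ is abundant and $\mathcal R_{\mathcal W}$ has interior points, how small can $\mathcal R_{\mathcal V}$ be?*

Under the hypotheses of [14], on $\mathbb R^n$ with $n\ge2$, the least possible Hausdorff dimension is exactly two. Theorem 3.1 gives the lower bound, and Theorem 3.2 attains it for every $n\ge3$. Theorem 3.3 shows that neither smoothness nor a perturbation of both end-points restores the two hopes. All our examples are time-dependent and have a fixed final time.

Individual targets that are lost when the controls are restricted are well known; see [3, 5, 15]. A gap for a controllable system under *state constraints* is given in [1]. On the positive side, for real-analytic control-affine systems, piecewise constant controls reach an open set whenever measurable ones do [16]. For smooth autonomous systems with *free* final time, controllability by bounded controls implies controllability by piecewise constant ones; see [6].

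The recent counterexamples to the Sard conjecture [10, 17] show that abnormal end-points can fill an open set. Those systems are bracket generating, so piecewise constant controls still reach the same points. Here we must confine *every* original trajectory to a small set.

Producing values through a digit expansion goes back to Kupka [9]. The surjections of low rank due to Kaufman [8] and Bates [2] inspired our constructions. The additional difficulty is that the flow of $(E)$ is invertible, so it cannot collapse the state space as those maps do. We also use the classical device of forcing a control through a nonnegative integral, and the fixed point argument underlying [7, 14, 18].

### 1.1 Basic notions and notation

We write $\mathcal H^k$ for Hausdorff measure, $\dim$ for Hausdorff dimension, $\mathbb T=\mathbb R/\mathbb Z$, and
$$\Gamma_N=\Big\{\gamma\in\mathbb R^N:\ \gamma^i\ge0,\ \sum_i\gamma^i\le1\Big\}.$$

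For a compact interval $J$, $b_J$ is a smooth function with integral one, positive in the interior of $J$ and zero elsewhere. All the $b_J$ are rescalings of one function.

On any Euclidean space, $\chi$ is a fixed smooth function with values in $[0,1]$. It equals $1$ on $\{|u|_\infty\le1/2\}$ and has compact support in $\{|u|_\infty<1\}$.

## 2 Gaps and abundance

### 2.1 Original and extended controls

Let $\mathcal W=L^1([0,S],\mathfrak W)$, where $\mathfrak W$ is a metric space. We adopt the standing hypothesis of [14].

**Hypothesis (SH).** The map $f$ is measurable in $s$, continuous in $(y,\mathfrak w)$ and $C^1$ in $y$. Moreover $|f|,|D_yf|\le c(s)$ for some $c\in L^1([0,S])$.

Let $y[w]$ be the trajectory of $w$, and let $d_f(w,w')$ be the uniform distance between $y[w]$ and $y[w']$. Set
$$\mathcal R_{\mathcal V}^{\hat w,r}=\{y[v](S):\ v\in\mathcal V,\ d_f(v,\hat w)<r\},$$
and define $\mathcal R_{\mathcal W}^{\hat w,r}$ likewise.

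**Definition 2.1.** Let $(\hat y,\hat w)$ be an extended process ending in a closed target $\mathfrak T$. It has an *infimum gap* if $\mathcal R_{\mathcal V}^{\hat w,r}\cap\mathfrak T=\emptyset$ for some $r>0$. It is *locally controllable* if $\hat y(S)$ is interior to $\mathcal R_{\mathcal W}^{\hat w,r}$ for every $r>0$.

This is the cost-independent form of the gap condition in [14, Lemma 3.1]. There one also requires $\hat y(S)\notin\mathcal R_{\mathcal V}$, which in our examples holds for almost every target.

**Definition 2.2** ([7, 14]). $\mathcal V$ is *abundant* in $\mathcal W$ if, for all $w_0,\dots,w_N\in\mathcal W$ and $\delta>0$, there is a continuous $\theta:\Gamma_N\to\mathcal V$ with the following property. For every $\gamma\in\Gamma_N$, the point $y[\theta(\gamma)](S)$ is within $\delta$ of the end-point of
$$\dot y=f(s,y,w_0)+\sum_{i=1}^N\gamma^i\big(f(s,y,w_i)-f(s,y,w_0)\big),\qquad y(0)=\bar y.$$

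We use continuity of $\theta$ only through continuity of $\gamma\mapsto y[\theta(\gamma)](S)$.

### 2.2 A test that no original control passes

Our examples have the form
$$\dot y=g_0(s,y)+w\,g_1(s,y),\qquad \mathcal W=L^1([0,S],[-1,1]).\tag{2.1}$$
They work for every family $\mathcal V$ satisfying the following condition.

**Hypothesis (H).** There are an interval $I=[s_1,s_2]\subset\,]0,S[$ and $w_*\in\mathcal W$ such that no $v\in\mathcal V$ equals $w_*$ almost everywhere on $I$.

The measurable bang-bang controls satisfy (H), with $w_*=0$. So do the piecewise constant controls, with $w_*(s)=s/S$. Both families are $d_f$-dense and closed under concatenation. They are therefore abundant for every system (2.1) satisfying (SH), by [14, Proposition 4.1].

**Lemma 2.1.** *Assume (H). There is a smooth $\psi:[0,S]\times\mathbb T\to[0,1/(8S)]$ such that the system*
$$\dot\xi=b_I(s)w,\qquad \dot z=\psi(s,\xi),\qquad s\in I,\tag{2.2}$$
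*has these properties:*

- *if $\xi(s_1)=0$ and $w=w_*$, then $z$ is constant;*
- *if $w\in\mathcal V$, then $z(s_2)>z(s_1)$, whatever $\xi(s_1)$ is.*

*Proof.* Put $\xi_*(s)=\int_{s_1}^sb_Iw_*$. Every closed set is the zero set of a smooth nonnegative function. Choose $\psi$ positive exactly where $s_1<s<s_2$ and $\xi\ne\xi_*(s)$ in $\mathbb T$, and scale it. If $z(s_2)=z(s_1)$, then $\xi=\xi_*$ modulo $1$ on $I$. Hence $w=w_*$ a.e. on $I$. ∎

## 3 The main results

**Theorem 3.1 (A lower bound).** *Assume (SH) on $\mathbb R^n$, $n\ge2$, and let $\mathcal V$ be abundant in $\mathcal W$. Then at least one of the following holds:*

1. *$\pi(\mathcal R_{\mathcal V})$ contains a disc for some linear map $\pi:\mathbb R^n\to\mathbb R^2$, and so $\mathcal H^2(\mathcal R_{\mathcal V})>0$;*
2. *$\mathcal H^1(\mathcal R_{\mathcal W})<\infty$.*

**Theorem 3.2 (The bound is attained).** *Let $n\ge3$ and assume (H). There is a system (2.1) on $\mathbb R^n$, with $\bar y=0$ and with $g_0,g_1$ of class $C^1$ and bounded together with their first derivatives, such that:*

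1. *$\mathcal R_{\mathcal V}$ is contained in a countable union of smooth two-dimensional surfaces;*
2. *$\mathcal R_{\mathcal W}$ contains a box $Q$ with nonempty interior;*
3. *each $y_1\in Q$ is the end-point of a locally controllable process $(\hat y,\hat w)$. More precisely, for every $\alpha\in\,]0,1[$, each $y$ near $y_1$ is reached by some $w\in\mathcal W$ with $d_f(w,\hat w)\le C_\alpha|y-y_1|^\alpha$.*

*In particular, this process has an infimum gap for the target $\{y_1\}$ whenever $y_1$ lies outside those surfaces.*

Taking the bang-bang controls as $\mathcal V$, we obtain the answer to Q.

**Corollary 3.1.** *Fix $n\ge2$. Among systems on $\mathbb R^n$ satisfying (SH), with $\mathcal V$ abundant and $\operatorname{int}\mathcal R_{\mathcal W}\ne\emptyset$, the minimum of $\dim\mathcal R_{\mathcal V}$ is $2$. The set $\mathcal R_{\mathcal V}$ can have empty interior if and only if $n\ge3$.*

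**Remark 3.1.** In Theorem 3.2 the whole space $\mathbb R^n$ is a QDQ approximating cone to $\mathcal R_{\mathcal W}^{\hat w,r}$ at $y_1$. Every QDQ approximating cone to $\mathcal R_{\mathcal V}\cup\{y_1\}$ has dimension at most two. Otherwise Brouwer's theorem would give a linear image of this set containing a three-dimensional ball. Thus [14, Theorem 4.1] does not extend from needle cones to general QDQ cones.

**Theorem 3.3 (Gaps everywhere).** *Let $n\ge6$ and assume (H). There are a $C^\infty$ system (2.1) on $\mathbb T^n$ and a smooth running cost $\ell(s,y)\ge0$ such that, for all $\bar y,y_1\in\mathbb T^n$:*

1. *$\mathcal R_{\mathcal W}=\mathbb T^n$, while $\dim\mathcal R_{\mathcal V}\le\lceil n/2\rceil+2<n$;*
2. *some locally controllable extended process from $\bar y$ to $y_1$ has cost $\int_0^S\ell\,ds=0$ and has an infimum gap for the target $\{y_1\}$;*
3. *the infimum of the cost over all original processes from $\bar y$ to $y_1$ lies in $]0,+\infty]$.*

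*For every $n\ge4$ there are also such a system and cost for which 1–3 hold at the single initial state $\bar y=0$, with the dimension bound in 1 replaced by $\dim\mathcal R_{\mathcal V}\le3$.*

We do not know whether the value $2$ in Corollary 3.1 can be attained by $C^\infty$ dynamics when $n\ge3$.

## 4 Proofs of the main results

### 4.1 Proof of the lower bound (Theorem 3.1)

Suppose alternative 1 fails, and fix $w_0,\dots,w_N\in\mathcal W$. We show that their end-points lie on one curve of length at most
$$\ell_0=4\|c\|_1e^{2\|c\|_1}.$$
This suffices. A $\delta$-separated subset of $\mathcal R_{\mathcal W}$ then has at most $1+\ell_0/\delta$ points, so $\mathcal H^1(\mathcal R_{\mathcal W})\le2\ell_0$.

Put $f_i(s,y)=f(s,y,w_i(s))$ and $X_i=f_i-f_0$, so that $X_0=0$. Let $\mathcal A$ be the weak* compact convex set of measurable maps $\alpha:[0,S]\to\Gamma_N$. Let $y_\alpha$ be the trajectory of $f_0+\sum\alpha^iX_i$, and let $M_\alpha(s,t)$ be the fundamental matrix of its variational equation. By (SH), both depend continuously on $\alpha$, from the weak* topology to the uniform one.

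**Step 1.** *For each $\alpha$, all the vectors $M_\alpha(S,s)X_i(s,y_\alpha(s))$ lie in one line through the origin, for a.e. $s$.*

Otherwise, by Lebesgue differentiation, there are intervals $I_1,I_2$ and indices $i_1,i_2$ for which
$$\int_{I_k}M_\alpha(S,s)X_{i_k}(s,y_\alpha(s))\,ds,\qquad k=1,2,$$
are independent. By continuity we may take $\alpha$ to be a step function with values in the interior of $\Gamma_N$. For small $t\in\mathbb R^2$, obtain $\alpha_t$ by adding $t_k$ to the $i_k$-th component of $\alpha$ on $I_k$. The two integrals are the partial derivatives at $0$ of $F(t)=y_{\alpha_t}(S)$.

All the $\alpha_t$ are constant on the intervals of one partition $J_1,\dots,J_p$. Write $\alpha_t^0=1-\sum_{i\ge1}\alpha_t^i$. Give the control equal to $w_{\iota_l}$ on each $J_l$ the weight $\prod_l\alpha_t^{\iota_l}|_{J_l}$. This expresses the vector field of $\alpha_t$ as a convex combination of finitely many extended fields, with weights independent of $s$ and continuous in $t$. By abundance, $F$ is a uniform limit of continuous maps into $\mathcal R_{\mathcal V}$.

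Choose a linear $\pi$ with $\pi\circ DF(0)=\mathrm{Id}$. For small $r$ there is then a continuous $\tilde F$, with values in $\mathcal R_{\mathcal V}$, such that
$$|\pi\tilde F(t)-\pi F(0)-t|\le r/2\qquad(|t|\le r).$$
By Brouwer's theorem, $\pi(\mathcal R_{\mathcal V})$ contains a disc of radius $r/2$, a contradiction.

**Step 2.** *Transported to the initial time, these lines coincide.*

Let $y_0=y[w_0]$ and
$$\mu(t)=\int_0^t\max_i|X_i(s,y_0(s))|\,ds.$$
All the $y_\alpha$ equal $y_0$ up to the last zero of $\mu$. If $\mu(S)=0$ we are done. Otherwise we restart the system at that last zero, and so may assume $\mu(t)>0$ for $t>0$.

By Step 1, some line $E_\alpha$ contains all the $M_\alpha(0,s)X_i(s,y_\alpha(s))$ for a.e. $s$. Gronwall's lemma gives $|y_\alpha-y_0|\le C\mu(t)$ on $[0,t]$. Also $|D_yX_i|\le2c$, and $M_\alpha(0,s)\to\mathrm{Id}$ as $s\to0$. Therefore
$$\int_0^t\max_i\operatorname{dist}\big(X_i(s,y_0(s)),E_\alpha\big)\,ds=o(\mu(t))\qquad(t\to0).$$
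If $E_\alpha\ne E_\beta$, then $|X|\le C(\operatorname{dist}(X,E_\alpha)+\operatorname{dist}(X,E_\beta))$ for all $X$. This would give $\mu(t)=o(\mu(t))$. Hence all the $E_\alpha$ equal $\mathbb Re$ for one unit vector $e$. With $v_\alpha(s)=M_\alpha(s,0)e$, we have
$$X_i(s,y_\alpha(s))\in\mathbb R\,v_\alpha(s)\quad\text{for a.e. }s.\tag{4.1}$$

**Step 3.** *Two extreme trajectories.*

Fix a sign. To $\alpha\in\mathcal A$ associate the set of $\beta\in\mathcal A$ maximizing
$$\pm\int_0^S\Big\langle\sum_i\beta^iX_i(s,y_\alpha),v_\alpha\Big\rangle ds.$$
This correspondence has nonempty convex values and closed graph. The Kakutani–Fan theorem gives a fixed point $\alpha^\pm$, which maximizes the corresponding integrand almost everywhere.

Let $\Phi_s$ be the flow of $f_0$, and put
$$Y_i(s,u)=D\Phi_s(u)^{-1}X_i(s,\Phi_s(u)).$$
By variation of constants, $\Phi_s^{-1}(y_\alpha(s))$ is the unique solution of $\dot u=\sum\alpha^iY_i(s,u)$ starting at $\bar y$. Let $u^\pm$ be this solution for $\alpha^\pm$. Let $e^\pm(s)$ be the unit vector in the direction of $D\Phi_s(u^\pm(s))^{-1}v_{\alpha^\pm}(s)$. It is continuous in $s$, and $e^\pm(0)=e$.

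Apply (4.1) to the control equal to $\alpha^\pm$ on $[0,t]$ and to zero afterwards. Taking $t$ rational and then using continuity, we find a full-measure set of *good* times $s$ at which
$$Y_i(s,u^\pm(t))\in\mathbb R\,e^\pm(t)\quad\text{for all }t\le s\text{ and all }i.\tag{4.2}$$
The maximality of $\alpha^\pm$ now gives $\dot u^\pm=\kappa^\pm e^\pm$, where
$$\kappa^+(s)=\max_{0\le i\le N}\langle Y_i(s,u^+),e^+\rangle\ge0,\qquad \kappa^-(s)=\min_{0\le i\le N}\langle Y_i(s,u^-),e^-\rangle\le0.$$
Put $\sigma^\pm(t)=\int_0^t\kappa^\pm$. Let $t^\pm$ be the first time at which $\sigma^\pm$ takes its final value.

**Step 4.** *These trajectories trace an invariant curve.*

Suppose that $t<s$ and $\sigma^+(t)=\sigma^+(s)$, but $e^+(t)\ne e^+(s)$. On $[t,s]$ the point $u^+$ is constant, while the continuous unit vector $e^+$ takes two nonparallel values. By (4.2),
$$Y_i(s',u^+(t))=0\quad\text{for all }i\text{ and all good }s'\ge s.\tag{4.3}$$
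By uniqueness $u^+$ is constant on $[t,S]$, so $t\ge t^+$. The same holds for the other sign.

Thus on $[0,t^\pm]$ both $u^\pm$ and $e^\pm$ are constant on the level sets of $\sigma^\pm$. We may therefore define continuous maps $\zeta,T$ on $[\sigma^-(S),\sigma^+(S)]$ by
$$\zeta(\sigma^\pm(t))=u^\pm(t),\qquad T(\sigma^\pm(t))=e^\pm(t)\qquad(t\le t^\pm).$$
A change of variables gives $\zeta(\sigma)=\bar y+\int_0^\sigma T$.

Set $k_i(s,\sigma)=\langle Y_i(s,\zeta(\sigma)),T(\sigma)\rangle$. At good times, (4.2) gives
$$Y_i(s,\zeta(\sigma))=k_i(s,\sigma)T(\sigma)\qquad\text{for }\sigma\in[\sigma^-(s),\sigma^+(s)].$$
Moreover,
$$k_i(s,\sigma^+(s))\le\kappa^+(s),\qquad k_i(s,\sigma^-(s))\ge\kappa^-(s).\tag{4.4}$$
This follows from the definition of $\kappa^\pm$ if $T(\sigma^\pm(s))=e^\pm(s)$. Otherwise the left side is zero, by (4.3) with $t=t^\pm$.

Let $P_s$ be the projection of $\mathbb R$ onto $[\sigma^-(s),\sigma^+(s)]$. By Carathéodory's theorem, the problem $\dot\sigma=k_i(s,P_s\sigma)$, $\sigma(0)=0$, has a solution. By (4.4) it stays between $\sigma^-$ and $\sigma^+$. Hence $\zeta(\sigma(s))$ solves $\dot u=Y_i(s,u)$, and $y[w_i](S)$ lies on the curve $\Phi_S\circ\zeta$.

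Finally, $|Y_i|\le2c(s)e^{\|c\|_1}$ and $|D\Phi_S|\le e^{\|c\|_1}$, so this curve has length at most $\ell_0$. ∎

### 4.2 Conventions for the two constructions

We define the dynamics on consecutive time intervals. A coordinate whose equation is not given stays constant. A *sweep* of a coordinate $\xi$, with amplitude $r$ on an interval $J$, is the equation $\dot\xi=r\,b_J(s)w$. Constant controls realize every displacement in $[-r,r]$, and no other displacement is possible.

Fix $s_+\in\,]s_2,S[$. Divide $[s_2,s_+[$ into consecutive intervals $A_1,B_1,C_1,A_2,\dots$. The three intervals $A_j,B_j,C_j$ form *stage $j$* and have length proportional to $j^{-2}$. The $k$-th derivatives of their functions $b_J$ are $O(j^{2k+2})$.

Different stages have disjoint time supports. The dynamics are therefore $C^k$ as soon as the $C^k$ norms of the stages tend to zero.

### 4.3 Proof that the bound is attained (Theorem 3.2)

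Write $y=(\xi,\eta)$, where $\eta=(z,x)\in\mathbb R\times\mathbb R^{n-2}$. Let $e$ be the unit vector of the $z$-axis, and let $e_1$ be the first unit vector of $\mathbb R^{n-2}$. Norms are maximum norms, and the constants $C$ in the spatial estimates depend only on $n$.

We grow a tree in the $\eta$-space whose tips accumulate on a whole cube. Extended trajectories can follow the tips forever. The test (2.2) puts an original trajectory a positive distance behind the first tip, so it stops on a branch.

**Step 1. Scales and induction hypothesis.** Take $L_j=2^{j+j_0}$, with $j_0$ an integer such that $L_1\ge10\cdot12^n$. Set
$$\Lambda_1=1,\quad \Lambda_{j+1}=\Lambda_jL_j^{-3n},\quad \rho_j=\Lambda_jL_j^{-3n^2},\quad h_j=\rho_j/L_j,\quad \sigma_j=\rho_j/L_j^2.$$
Then $\rho_{j+1}\le\sigma_j$ and $4\sigma_j\le h_j\le\rho_j/2$.

On $I$ use (2.2), regarding $\psi$ as periodic in $\xi$. On $A_j$ sweep $\xi$ with amplitude $2\Lambda_j$. On $[s_+,S]$ sweep it with amplitude $3$. Let $R_j$ be the extended reachable set at the end of $A_j$.

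We define the dynamics on $B_j$ and $C_j$ inductively, together with finite sets of *tips* $\tau=(\xi_\tau,\eta_\tau)$. A tip of generation $j$ has the box
$$U_\tau=\{|\xi-\xi_\tau|<\Lambda_j,\ |\eta-\eta_\tau|<\rho_j\}.$$
The induction hypothesis is:

- **(a)** the boxes of generation $j$ are pairwise disjoint;
- **(b)** $R_j\cap U_\tau\subset\mathbb R\times(\eta_\tau+[0,\infty[\,e)$ for each tip of generation $j$;
- **(c)** $R_j\subset\mathbb R\times\Sigma_j$, where $\Sigma_j$ is a finite union of smooth curves.

It holds for $j=1$, with the origin as the only tip.

Assume it for $j$. We work in each box separately and translate its tip to the origin. We omit the index $j$ from the scales and use a prime for $j+1$.

**Step 2. The next tips.** Put $\delta=\sigma'/3$. List the points of $\delta\mathbb Z^{n-1}\cap[0,\sigma]^{n-1}$ as $\eta_k=(z_k,x_k)$, $1\le k\le N$. Since $\sigma/\sigma'=2^{3n^2+2}L^{3n}$,
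$$N\le(4\sigma/\sigma')^{n-1}\le CL^{3n(n-1)}.\tag{4.5}$$

Let $D=L\rho'=12L^3\delta$. Give two grid points the same *colour* if they are congruent modulo $D\mathbb Z^{n-1}$. The number of colours is at most
$$(12L^3)^{n-1}\le\Lambda/(10\Lambda').$$
We can therefore assign to the colours *centres* in $[-\Lambda/4,\Lambda/4]$ that are at least $5\Lambda'$ apart. Let $c_k$ be the centre assigned to the colour of $\eta_k$.

The *children* of our tip are the points $(c_k,\eta_k)$. Their boxes are pairwise disjoint. Even after widening by $2\Lambda'$ on each side in the $\xi$-direction, they lie in
$$\{|\xi|<\Lambda/2,\ |\eta|<h/2\}\subset U_\tau.\tag{4.6}$$
This proves (a) for $j+1$.

Put $\varepsilon=\Lambda'/(2N)$. Choose points $\xi_k$ so that the intervals
$$]\xi_k-2\varepsilon,\xi_k+2\varepsilon[\ \subset[c_k-\Lambda',c_k+\Lambda']$$
are pairwise disjoint.

**Step 3. The branches.** Fix a smooth $\beta:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. Define
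$$F_k(z)=\Big[x_k+2\rho'\,\beta\Big(\frac{z-z_k-\rho'}{D/2}\Big)e_1\Big]\Big[1-\beta\Big(\frac{2z}h-1\Big)\Big],$$
$$\mathcal B_k=\{(z,F_k(z)):\ z\ge z_k\}.$$
Then $|F_k|\le3\sigma\le h$, and $F_k(z)=0$ for $z\ge h$.

The branch $\mathcal B_k$ starts vertically at $\eta_k$, steps aside to avoid the tips above it, and finally joins the $z$-axis. Precisely:

**(∗)** *In the cube $|\eta-\eta_k|<\rho'$, the branch $\mathcal B_k$ coincides with the ray $\eta_k+[0,\infty[\,e$. No other branch of the same colour meets this cube.*

Indeed, in this cube $z<h/2$, so the last factor of every $F_l$ is $1$. The first assertion follows. For the second, let $l\ne k$ have the same colour. There are three cases.

- If $x_l\ne x_k$, then $|F_l(z)-x_k|\ge D-2\rho'\ge\rho'$.
- If $x_l=x_k$ and $z_l\ge z_k+D$, the branch starts above the cube.
- If $x_l=x_k$ and $z_l\le z_k-D$, then $z-z_l-\rho'\ge D-2\rho'\ge D/2$. Hence $F_l(z)=x_k+2\rho'e_1$.

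**Step 4. The dynamics.** Put
$$P(\xi)=h\,\chi(\xi/\Lambda)-\sum_k(h-z_k)\,\chi\Big(\frac{\xi-\xi_k}{\varepsilon}\Big).$$
Then $0\le P\le h$ and $P(\xi_k)=z_k$. If $|\xi-\xi_k|<\varepsilon$, then $P(\xi)\ge z_k$. At all other points of $[-\Lambda/2,\Lambda/2]$ we have $P=h$. Define
$$\dot z=b_{B_j}(s)\,P(\xi)\,\chi(\eta/\rho)\qquad\text{on }B_j,\tag{4.7}$$
$$\dot x=b_{C_j}(s)\sum_k\chi\Big(\frac{\xi-\xi_k}{2\varepsilon}\Big)F_k(z)\,\chi(\eta/\rho)\qquad\text{on }C_j.\tag{4.8}$$
These fields have compact support in $U_\tau$, so no trajectory enters or leaves $U_\tau$ during $B_j\cup C_j$. Outside the boxes nothing moves.

Take a point of $R_j\cap U_\tau$. By (b), it has $x=0$ and $z\ge0$. The flow of (4.7) preserves order on the $z$-axis and sends $0$ to $P(\xi)$. At the end of $B_j$ we therefore have $x=0$ and $z\ge P(\xi)$. At the end of $C_j$ one of the following holds:

- **(I)** $|\xi-\xi_k|<\varepsilon$ for some $k$, and $\eta\in\mathcal B_k$;
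- **(II)** $|\xi-\xi_k|\ge\varepsilon$ for every $k$, $x=0$, and $z\ge P(\xi)$.

In case (I), either $z\ge h$ and $F_k(z)=0$, or both cut-offs in (4.8) equal $1$ along the motion. In case (II), either all the $\xi$-cut-offs in (4.8) vanish, or $P(\xi)=h$ and every $F_k(z)$ vanishes. Since sweeps do not change $\eta$, this proves (c) for $j+1$.

Now take a point of $R_{j+1}$ in the box of the child $k$. Before the sweep on $A_{j+1}$, it lay in the set (4.6) and had $|\xi-c_k|<3\Lambda'$. Case (II) would give $z\ge h$, which is impossible. So (I) held for some index $l$. Then $|c_l-c_k|<4\Lambda'$, so $l$ and $k$ have the same colour. By (∗), $l=k$ and $\eta$ lies on the vertical ray from $\eta_k$. This proves (b) and completes the induction.

**Step 5. Regularity.** Apart from their time factors, the fields (4.7) and (4.8) are bounded by $h\le1/L$. Their first derivatives are bounded by
$$C\Big(\frac h\varepsilon+\frac h\rho+\frac{\rho'}D+\frac\sigma h\Big).$$
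The last three ratios equal $1/L$. By (4.5),
$$h/\varepsilon=2NL^{3n-3n^2-1}\le C/L.$$
The boxes are disjoint, so the $C^1$ norm of stage $j$ in $(s,y)$ is $O\big(j^4(\Lambda_j+1/L_j)\big)$. This tends to zero. Hence $g_0,g_1$ have the stated regularity.

**Step 6. Original trajectories.** Suppose an original trajectory lies in a box of generation $j+1$ at the end of $A_{j+1}$. By Step 4 it lay in the parent box at the end of $A_j$. Let $t_j$ and $t_{j+1}$ be its heights above the respective tips.

In the parent's coordinates it ended $B_j$ below $h/2$, so the cut-off in (4.7) was $1$ throughout. It also had $|\xi-\xi_k|<\varepsilon$, where $k$ indexes the child. Thus
$$t_{j+1}=t_j+P(\xi)-z_k\ge t_j.$$
Iterating back to generation $1$ and using Lemma 2.1, we obtain $0<t_1\le t_{j+1}<\rho_{j+1}$.

This can hold for only finitely many $j$. Hence $\eta$ is constant from some stage on, and (c) gives
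$$\mathcal R_{\mathcal V}\subset\bigcup_j\mathbb R\times\Sigma_j.$$
This proves assertion 1.

**Step 7. Extended trajectories.** Every infinite chain of tips $\tau_1,\tau_2,\dots$, each a child of the preceding one, can be followed. Use $w_*$ on $I$. Inductively, stage $j$ starts with $\eta=\eta_{\tau_j}$ and $|\xi-\xi_{\tau_j}|\le\Lambda_j$. A constant control on $A_j$ moves $\xi$ to the point $\xi_k$ belonging to $\tau_{j+1}$. Then (4.7) and (4.8) move $\eta$ to $\eta_{\tau_{j+1}}$.

From the start of stage $j$ until $s_+$, this trajectory stays in $\overline{U_{\tau_j}}$. At time $s_+$ it has $\eta=\lim\eta_{\tau_j}$ and $|\xi|\le1$. The last sweep gives any $\xi(S)\in[-2,2]$.

For a tip of generation $j$, set
$$K_\tau=\eta_\tau+[0,\sigma_j]^{n-1},\qquad K_\tau^*=\eta_\tau+[\sigma_j/3,2\sigma_j/3]^{n-1}.$$
By the choice of the grid, the cubes $K$ of the children cover $K_\tau$, and their cubes $K^*$ cover $K_\tau^*$. So every point
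$$y_1=(\xi^1,\eta^1)\in Q:=[-1,1]\times K^*_{\tau_1}$$
is reached along a chain with $\eta^1\in K^*_{\tau_j}$ for all $j$. Call the resulting control $\hat w$. This proves assertion 2.

If $|y-y_1|\le\sigma_j/3$, the $\eta$-component of $y$ lies in $K_{\tau_j}$. We reach $y$ by following the same chain up to $\tau_j$ and continuing with a suitable new one. The resulting control satisfies $d_f(w,\hat w)\le C\Lambda_j$.

Finally, $\log(1/\Lambda_j)$ grows like $j^2$, whereas $\log(\Lambda_j/\sigma_{j+1})=O(j)$. Hence $\Lambda_j\le C_\alpha\sigma_{j+1}^\alpha$ for every $\alpha<1$. Choosing $j$ with $\sigma_{j+1}/3<|y-y_1|\le\sigma_j/3$ proves assertion 3. ∎

### 4.4 Proof that gaps can occur everywhere (Theorem 3.3)

Write
$$y=(\xi,z,x^-,x^+)\in\mathbb T\times\mathbb T\times\mathbb T^{m_-}\times\mathbb T^{m_+},$$
where $m_-=\lfloor n/2\rfloor-1\ge2$ and $m_+=\lceil n/2\rceil-1$.

We place one sequence of stages after the test and a mirror sequence before it. An original control must increase $z$ during the test. Whatever the initial state, this disables all but finitely many stages on one of the two sides.

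**Step 1. The dynamics.** Set $q=2^n$ and
$$r_j=e^{1-j^{1/4}},\qquad \varepsilon_j=1/\lceil4jq/r_{j+1}\rceil,\qquad p_j=c_0e^{-\sqrt j},$$
where $c_0>0$ is so small that $\sum2p_j\le1/16$.

Let $G_j:\mathbb T\to[0,1]$ be smooth and even, equal to $1$ within distance $p_{j+1}$ of zero and to $0$ at distance at least $p_j$. We can arrange $|G_j^{(k)}|\le C_k(p_j-p_{j+1})^{-k}$. For $|\xi|\le1/2$ put
$$D_j(\xi)=1+\sum_{|k|\le q}2k\,\chi\big(2(\xi/\varepsilon_j-k)\big).$$
This defines a smooth function on $\mathbb T$. It satisfies $D_j(k\varepsilon_j)=2k+1$ for $|k|\le q$, and
$$\sin^2(\pi\xi/\varepsilon_j)\le\tfrac12\quad\Longrightarrow\quad D_j(\xi)\text{ is an odd integer}.\tag{4.9}$$

Let $e_j^\pm$ run cyclically through the coordinate vectors of $\mathbb R^{m_\pm}$. Stage $j$ is
$$\begin{aligned}
\dot\xi&=r_j\,b_{A_j}(s)\,w&&\text{on }A_j,\\
\dot z&=2p_j\,b_{B_j}(s)\sin^2(\pi\xi/\varepsilon_j)&&\text{on }B_j,\\
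\dot x^+&=2^{-j}\,b_{C_j}(s)\,G_j(z)D_j(\xi)\,e_j^+&&\text{on }C_j.
\end{aligned}\tag{4.10}$$

Fix $s_-\in\,]0,s_1[$. On $]s_-,s_1]$ place intervals in the reverse order $\dots,A_2^-,C_1^-,B_1^-,A_1^-$, again of lengths proportional to $j^{-2}$. On them use (4.10), with $x^-$ and $e_j^-$.

On $I$ use (2.2). Before $s_-$, and again after $s_+$, sweep $\xi$ and then $z$, each with amplitude $1$. The running cost is
$$\ell=b_{[s_-,s_+]}(s)\sin^2(\pi z).$$

The $C^k$ norm of stage $j$ is at most
$$C_kj^{2k+2}\Big(r_j+p_j\varepsilon_j^{-k}+2^{-j}\varepsilon_j^{-k}(p_j-p_{j+1})^{-k}\Big).$$
This tends to zero, because $\log(1/\varepsilon_j)=O(j^{1/4})$ and $\log(1/(p_j-p_{j+1}))=O(\sqrt j)$. So the system is $C^\infty$.

**Step 2. Extended trajectories.** Let $m$ be either of $m_\pm$. If $|t|\le2\cdot2^{m-j}$, there is an odd integer $d$ with
$$|d|<2q,\qquad |t-d\,2^{-j}|\le2^{-j}.\tag{4.11}$$
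Represent each coordinate of the required displacement of $x^\pm$ in $[-1/2,1/2]$. Applying (4.11) successively writes this displacement as $\sum_jd_j2^{-j}e_j^\pm$. The remainder in the relevant coordinate after digit $j$ is at most $2^{-j}$.

Put $\xi_j=\varepsilon_j(d_j-1)/2$, so that $|\xi_j|\le r_{j+1}/(4j)$. The control $\hat w$ acts as follows.

- The initial sweeps bring $\xi$ and $z$ to zero.
- On $A_j^-$ it moves $\xi$ from $\xi_j$ to $\xi_{j-1}$, using the digits of $x^-$ and $\xi_0=0$.
- On $I$ it equals $w_*$.
- On $A_j$ it moves $\xi$ from $\xi_{j-1}$ to $\xi_j$, using the digits of $x^+$. Here $\xi_0\in[-1/2,1/2]$ represents $\xi(s_2)$.
- The final sweeps bring $\xi$ and $z$ from zero to their target values, using controls in $[-1/2,1/2]$.

The constant control on $A_j$ or $A_j^-$ has absolute value at most $3/4$ for $j=1$, and at most $1/(2(j-1))$ for $j\ge2$. Since $\xi_j\to0$, the path just described is continuous at $s_\pm$, so it is the trajectory of $\hat w$. It ends at $y_1$ and has $z=0$ on $[s_-,s_+]$. Its cost is zero.

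Perturb the target by at most $2^{-J}$ in each coordinate, where $J\ge n$. By (4.11) we may keep all digits with $j\le J$ and choose the later ones anew. The control changes by at most $1/J$ in $L^\infty$. Thus the process is locally controllable.

**Step 3. Original trajectories.** Lift $z$ to $\mathbb R$ with $|z(s_1)|\le1/2$. On $[s_-,s_+]$ it is nondecreasing, with total increase at most $1/4$. By Lemma 2.1,
$$z(s_2)>0\qquad\text{or}\qquad z(s_1)<0.$$
Reversing time and changing the sign of $z$ turns the second case into the first, with $x^-$ in place of $x^+$. So assume $z(s_2)>0$.

Let $z_j\in\,]0,3/4]$ be the value of $z$ on $C_j$. Let $J$ be the least index with $z_J>p_{J+1}$.

- For $j>J$ we have $z_j>p_j$, so $G_j(z_j)=0$.
- For $j<J$ we have $G_j(z_j)=1$. The increase of $z$ on $B_j$ is less than $p_j$, so (4.9) applies.

The total displacement of $x^+$ is therefore
$$\sum_{j<J}d_j2^{-j}e_j^++t\,e_J^+,\qquad d_j\text{ odd},\quad t\in\mathbb R.\tag{4.12}$$

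All its coordinates except at most one are dyadic rationals. The points of $\mathbb T^{m_\pm}$ with this property form a countable union of circles $\Sigma^\pm$. Hence
$$\mathcal R_{\mathcal V}-\bar y\subset\mathbb T^2\times\big[(\Sigma^-\times\mathbb T^{m_+})\cup(\mathbb T^{m_-}\times\Sigma^+)\big].$$
This set has dimension $m_++3=\lceil n/2\rceil+2$, which proves assertion 1.

**Step 4. A gap at every target.** If $J\ge2$, then $e_{J-1}^+\ne e_J^+$. The coordinate of (4.12) along $e_{J-1}^+$ is therefore an odd multiple of $2^{-(J-1)}$. A point of $\mathbb T$ is an odd multiple of $2^{-j}$ for at most one $j\ge1$. Thus, in either case of Step 3, $J$ is bounded by a number $J_0$ depending only on $y_1-\bar y$.

Every original trajectory from $\bar y$ to $y_1$ consequently satisfies
$$\max_{s\in[s_-,s_+]}\operatorname{dist}(z(s),\mathbb Z)>p_{J_0+1}.\tag{4.13}$$
The process of Step 2 has $z=0$ on this interval, so it has an infimum gap. This proves assertion 2.

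If the costs of a sequence of such original processes tended to zero, the Arzelà–Ascoli theorem would give a subsequence with $z\to0$ uniformly on $[s_-,s_+]$. This contradicts (4.13) and proves assertion 3.

For the last assertion, take $m_-=0$, $m_+=n-2\ge2$ and $s_-=s_1$, with no motion before $s_1$. From $\bar y=0$, every original trajectory has $z(s_2)>0$. The same proof applies and gives $\mathcal R_{\mathcal V}\subset\mathbb T^2\times\Sigma^+$, a set of dimension $3$. ∎

## 5 An application to unbounded controls

In the space-time extension of a system with unbounded controls [13, 14], a trajectory may move along $g_1(s,\cdot)$ while the time $s$ stands still. The same failure occurs for this extension.

**Corollary 5.1.** *For $n\ge6$ there is a $C^\infty$ system $\dot y=g_0(s,y)+w\,g_1(s,y)$ on $\mathbb T^n$ with the following properties. From every initial state, the controls in $L^1([0,S],\mathbb R)$ reach at time $S$ a set of dimension at most $\lceil n/2\rceil+2$. Any two points are joined in time $S$ by a space-time trajectory with a single jump.*

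*Proof.* In Lemma 2.1, replace the graph of $\xi_*$ by the closure of the graph of a step function jumping from $0$ to $1/2$ at the midpoint of $I$. No continuous $\xi$ can follow it, so every integrable control strictly increases $z$ on $I$. Step 3 of Section 4.4 uses no bound on $w$, and it gives the dimension estimate.

A space-time trajectory passes the test by taking $w=0$ on $I$ and jumping along $g_1$ at the midpoint. Step 2 of Section 4.4 then applies, with $\xi_0=1/2$ after the test. ∎
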